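# Totally Corrective Boosting and the Level Method Are Not Polynomial

Claude

*Autonomous unpublished manuscript*

Boosting, Margins, Iteration Bounds, Relative Entropy, Bregman Projection, Level Method

## Abstract

We consider algorithms that keep all past constraints and project onto their intersection. TotalBoost does this with the relative entropy in order to maximize the margin, and the level method does it with the Euclidean distance in order to minimize a convex function. Their iteration bounds are of order $1/\nu^2$ for precision $\nu$, but in experiments the precision hardly matters. It is natural to suspect that, with an exact oracle, they are polynomial in the dimension and in $\ln(1/\nu)$.

We show that they are not. TotalBoost can require $\nu^{-2+\epsilon}$ iterations on $O(\ln(1/\nu))$ examples, even if it knows the optimal margin and always receives the hypothesis of maximum edge. The level method can require $\Omega(1/\nu^2)$ iterations, matching its upper bound, in dimension $O(\ln^3(1/\nu))$. The sample size in the first result is optimal up to a factor of $\ln\ln(1/\nu)$: on $N$ examples the same algorithm stops within $(N\ln(1/\nu))^{O(N)}$ iterations.

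## 1. Introduction

In this paper we ask how much a boosting algorithm gains by remembering all of its past hypotheses. AdaBoost (Freund & Schapire, 1997) and its margin maximizing variants (Rätsch & Warmuth, 2005) are *corrective*: each update enforces a single constraint, on the edge of the newest hypothesis. A *totally corrective* update constrains the edges of all hypotheses received so far (Kivinen & Warmuth, 1999). Warmuth, Liao and Rätsch (2006) proved that their totally corrective algorithm TotalBoost maximizes the margin on $N$ examples up to precision $\nu$ within $\lceil 2\ln N/\nu^2\rceil$ iterations.

The corrective algorithms satisfy the same bound. In the experiments of Warmuth et al. they came within about a factor of ten of it. TotalBoost needed orders of magnitude fewer iterations and was almost insensitive to $\nu$, and it was fastest when told the optimal margin. The authors remarked that they had no bound to explain this. Their weak learner returned the hypothesis of maximum edge, and their samples were small compared with $1/\nu^2$. In this regime the ellipsoid method needs a number of calls that is polynomial in $N$ and $\ln(1/\nu)$ (Grötschel et al., 1988). Is the same true of entropy projection?

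The same question arose earlier in nonsmooth optimization. The level method of Lemaréchal, Nemirovskii and Nesterov (1995) projects its last point onto a level set of the maximum of all past linearizations. Its proven iteration bound is $O(1/\nu^2)$, but its inventors observed about $n\ln(1/\nu)$ iterations in dimension $n$ (see also Ben-Tal & Nemirovski, 2005). We know of no earlier proof or refutation of a polynomial bound for either algorithm.

We refute both. Section 3 gives samples of size $O(\ln(1/\nu))$ on which TotalBoost needs $\nu^{-2+\epsilon}$ iterations, which is exponential in the number of examples. Section 4 shows that the level method attains its $1/\nu^2$ bound, up to a constant, in dimension $O(\ln^3(1/\nu))$. In both cases the oracle is exact and there are no ties to break. Section 5 proves that a weaker form of the experimental observation does hold. If the hypotheses span a space of fixed dimension, then TotalBoost with a fixed edge bound needs only polylogarithmically many iterations. Its corrective version needs $\Omega(1/\nu^2)$ already on four examples.

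The known lower bounds of order $1/\nu^2$ (Freund, 1995; Klein & Young, 2015; Kornowski & Shamir, 2024) apply to all algorithms, and therefore need a dimension polynomial in $1/\nu$. For the unregularized algorithms more is known. LPBoost can take $\Omega(N)$ iterations (Warmuth et al., 2007), and Kelley's cutting plane method can take exponentially many (Nesterov, 2004, Section 3.3). Projections were introduced to cure this instability. Wolfe's minimum norm algorithm is exponential under an insertion rule that does not pick the most violated constraint (De Loera et al., 2020). Recent lower bounds for Frank-Wolfe methods concern smooth objectives on strongly convex sets (Grimmer & Liu, 2026; Halbey et al., 2026). On the positive side, fully corrective Frank-Wolfe converges linearly, at a rate that depends on the conditioning of the polytope (Lacoste-Julien & Jaggi, 2015). Our upper bound involves no condition number.

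## 2. Preliminaries

We are given $N$ labeled examples and a finite set of hypotheses with range $[-1,1]$. We identify a hypothesis with the vector $\mathbf u\in[-1,1]^N$ of its predictions multiplied by the labels. Its *edge* w.r.t. a distribution $\mathbf d$ on the examples is $\mathbf u\cdot\mathbf d$. The *margin* of a convex combination of hypotheses is its smallest component. By duality, the maximum margin is
$$\rho^*=\min_{\mathbf d}\max_{\mathbf u}\ \mathbf u\cdot\mathbf d .$$
We write $\Delta(\mathbf d,\mathbf d')=\sum_i d_i\ln(d_i/d'_i)$ for the relative entropy.

**Assumption on the weak learner:** Given $\mathbf d$, it returns a hypothesis of maximum edge. Any $g\le\rho^*$ is then a valid *guarantee* on the returned edges.

**Algorithm 1** TotalBoost$^g_\nu$ and TotalBoost$_\nu$ (Warmuth et al., 2006)

1. Let $\mathbf d^1$ be uniform.
2. For $t=1,2,\dots$
   - (a) Obtain $\mathbf u^t$ by calling the weak learner on $\mathbf d^t$.
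   - (b) TotalBoost$^g_\nu$ sets $\widehat\gamma=g-\nu$. TotalBoost$_\nu$ sets $\widehat\gamma=\min_{q\le t}\mathbf u^q\cdot\mathbf d^q-\nu$.
   - (c) Let $\mathbf d^{t+1}$ minimize $\Delta(\mathbf d,\mathbf d^1)$ subject to $\mathbf u^q\cdot\mathbf d\le\widehat\gamma$ for all $q\le t$.
   - (d) Stop if this problem is infeasible or its solution has a zero component.
3. Output the convex combination of the received hypotheses with the largest margin.

The output has margin at least $g-\nu$. The corrective algorithm AdaBoost$^g_\nu$ instead minimizes $\Delta(\mathbf d,\mathbf d^t)$ subject to $\mathbf u^t\cdot\mathbf d\le g-\nu$ alone, and stops when its combination reaches margin $g-\nu$.

By the Karush-Kuhn-Tucker conditions, a feasible distribution with positive components solves step (c) if and only if
$$d_i\propto\exp\Big(-\sum_q\alpha_qu^q_i\Big)\tag{1}$$
for some dual coefficients $\alpha_q\ge0$ that vanish unless $\mathbf u^q\cdot\mathbf d=\widehat\gamma$.

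Our datasets have $N=2n$ examples, arranged in pairs $(c,+),(c,-)$ for $1\le c\le n$. Put $x_c=d_{c,+}-d_{c,-}$. The hypothesis with components $u_{c,\pm}=w_0\pm w_c$ has edge $w_0+\mathbf w\cdot\mathbf x$. We can therefore specify a hypothesis by an affine function of $\mathbf x$. For such hypotheses, (1) becomes
$$d_{c,\pm}\propto e^{\pm\theta_c},\qquad \boldsymbol\theta=-\sum_q\alpha_q\mathbf w^q,\qquad x_c=\frac{\sinh\theta_c}{\sum_{c'}\cosh\theta_{c'}}.\tag{2}$$

Every $\mathbf x\in[0,\frac1{2n}]^n$ is realized by a distribution of the form $d_{c,\pm}\propto e^{\pm\theta_c}$. To see this, choose $\kappa>0$ with $\sum_c\sqrt{x_c^2+\kappa^2}=1$ and let $\sinh\theta_c=x_c/\kappa$. Since $1\le\frac12+n\kappa$, we have $x_c/\kappa\le1$, and so
$$x_c/2\le\kappa\theta_c\le x_c .\tag{3}$$

## 3. Lower Bound for TotalBoost

We make the algorithm run a counter with $m$ digits, in the tradition of Klee and Minty (1972). Each digit has its own block of examples. When a digit advances, all constraints collected for the less significant digits are released. The projection then resets their blocks, and these examples can be used again. A digit restarts the next one $b$ times, yet its block needs a scale only $O(\sqrt b)$ times larger. This square root produces the exponent 2.

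**Theorem 1** *Let $b\ge2$ and $m\ge1$ be integers, let $g\in[0,\frac12]$, and suppose that*
$$1/\nu\ \ge\ 300\,m^2b^2(49b)^{m/2}.\tag{4}$$
*There is a hypothesis set on $N=2m(2b+1)$ examples, with $\rho^*=g$, on which both TotalBoost$^g_\nu$ and TotalBoost$_{2\nu}$ run for more than $b^m$ iterations. In each of the first $b^m$ iterations the hypothesis of maximum edge is unique. No convex combination of these hypotheses has margin above $\rho^*-3\nu$.*

### 3.1. One Digit

A *block* consists of variables $a_1,\dots,a_{2b},z$, and we use the convention $a_0=1$. For $\sigma\in\{0,\dots,4b\}$, the block is in *state* $\sigma$ if
$$a_j=1\ \text{ for }j\le\lceil\sigma/2\rceil,\qquad a_j=0\ \text{ for }j>\lceil\sigma/2\rceil,\qquad z=\lfloor\sigma/2\rfloor .$$
For $1\le j\le2b$ define the affine functions
$$C_{2j-1}=(1-a_j)-\tfrac12(1-a_{j-1}),\qquad C_{2j}=a_1+\dots+a_j-z-(1-a_j).$$
Their values in state $\sigma$ are as follows.

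| $\sigma$ | $\le2j-4$ | $2j-3,\ 2j-2$ | $2j-1$ | $2j,\ 2j+1$ | $\ge2j+2$ |
|---|---|---|---|---|---|
| $C_{2j-1}$ | $1/2$ | $1$ | $0$ | $0$ | $0$ |
| $C_{2j}$ | $\le0$ | $\le0$ | $1$ | $0$ | $\le-1$ |

Thus $C_\sigma$ is at most 1 in every state, equals 1 in state $\sigma-1$, and is at most 0 from state $\sigma$ on.

The $b$ states $2j+1$ with $b\le j<2b$ are called *branching*. Each has a *gate*
$$E_{2j+1}=C_{2j}-2(1-a_{j+1}).$$
By the table, $E_\sigma$ is 0 in state $\sigma$ and at most $-1$ in every other state.

### 3.2. The Counter

Take $m$ blocks, which have $n=m(2b+1)$ variables in total. A *word* is a sequence $w=(w_1,\dots,w_k)$ with $0\le k\le m$ and letters in $\{1,\dots,4b\}$, in which every letter except possibly the last is branching. There are more than $b^m$ nonempty words. We pad words with zeros to length $m$ and order them lexicographically.

Let $P_w\in\mathbb R^n$ be the point whose $i$-th block is in state $w_i$. For a word of length $k\ge1$, define an affine function on $\mathbb R^n$ and a priority:
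$$V_w=C_{w_k}(\text{block }k)+\sum_{i<k}E_{w_i}(\text{block }i),\qquad F_w=\begin{cases}2k-1&\text{if }w_k\text{ is odd},\\ 2k&\text{if }w_k\text{ is even}.\end{cases}$$
The first lemma determines the answers of the weak learner.

**Lemma 2** *Let $v$ be a word. Then $V_w(P_v)\le0$ for all nonempty $w\le v$. If $v$ has a successor $v^+$, then $v^+$ is the unique maximizer of $F_wV_w(P_v)$. The maximum is at least 1, with equality if $v$ is empty.*

**Proof** Let $w$ have length $k$. If $w_i\ne v_i$ for some $i<k$, then at $P_v$ one gate is at most $-1$ and the others are at most 0, so $V_w(P_v)\le0$. Otherwise $V_w(P_v)$ is the value of $C_{w_k}$ in state $v_k$, which is positive only if $w_k>v_k$. This proves the first claim.

Call a position $k\le m$ *open* if $v_1,\dots,v_{k-1}$ are branching and $v_k<4b$. Every word greater than $v$ first differs from $v$ at an open position. Hence $v^+=(v_1,\dots,v_{k-1},v_k+1)$ for the largest open $k$. Its score $F_{v^+}V_{v^+}(P_v)$ equals $F_{v^+}\ge2k-1$, which is 1 for empty $v$.

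The length of any word with positive score is an open position, so it is at most $k$. Words shorter than $k$ score at most $2k-2$. Now consider the other words of length $k$. If $v_k$ is even, the table shows that they score at most $(2k-1)/2$. If $v_k$ is odd, they score at most $2k-1$, whereas $v^+$ scores $2k$. ■

### 3.3. The Dual Coefficients

We assign a scale $s_c$ to each variable $c$. In block $i$, the variables $a_j$ have scale $\beta_i$ and the variable $z$ has scale $\beta_i/\sqrt b$, where
$$\beta_1=\frac1{32n\sqrt b},\qquad\beta_{i+1}=\frac{\beta_i}{7\sqrt b}.$$
The next lemma supplies the coefficients required by (2). It tolerates a factor of two in each coordinate, which absorbs the nonlinearity of the entropy.

**Lemma 3** *Let $v$ be a nonempty word, and let $G\in\mathbb R^n$ satisfy $\frac12s_c^2(P_v)_c\le G_c\le s_c^2(P_v)_c$ for all $c$. Then $G$ is a nonnegative combination of the vectors $-\nabla V_w$ with $w\le v$ and $V_w(P_v)=0$.*

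**Proof** Let $v$ have length $k$. For $i\le k$ put $p=\lceil v_i/2\rceil$ and $q=\lfloor v_i/2\rfloor$. Among the words of length $i$ we use $(v_1,\dots,v_{i-1},\sigma)$ for $\sigma=1,3,\dots,2p-1$, and also for $\sigma=2q$ if $q\ge1$. These words are at most $v$, their functions vanish at $P_v$, and they involve only blocks $1,\dots,i$. The vector $G$ is zero beyond block $k$.

We match $G$ block by block, for $i=k,k-1,\dots,1$. Let $M_i$ be the total coefficient of the words longer than $i$. We maintain the invariant $M_i\le\beta_i^2/2$, starting from $M_k=0$. For $i<k$, these longer words contribute $-M_i\nabla E_{v_i}$ to block $i$.

Let $G_z\le2\beta_i^2$ be the $z$-component of $G$ in block $i$. Give the word ending in $2q$ the coefficient $G_z-M_i$. This is clearly nonnegative for $i=k$. For $i<k$ the state $v_i$ is branching, so $q\ge b$ and $G_z\ge\beta_i^2/2\ge M_i$. If $q=0$, then $i=k$ and $G_z=M_i=0$, and no word is needed. Since $z$ has coefficient $-1$ in both $C_{2q}$ and the gate, the $z$-component is now matched.

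In these two functions the coefficient of $a_j$ lies in $[0,2]$ for $j\le p$ and is zero for $j>p$. What remains to be matched in block $i$ is therefore supported on $a_1,\dots,a_p$, with components between 0 and $\beta_i^2+2G_z\le5\beta_i^2$. The unit vector of $a_j$ equals
$$\sum_{l=1}^j2^{\,l-j}\,(-\nabla C_{2l-1}),$$
and the coefficients in this sum add up to less than 2. So the words with odd last letters match the remainder with total coefficient at most $20b\beta_i^2$. For $i>1$ we obtain
$$M_{i-1}\le\big(\tfrac12+2+20b\big)\beta_i^2\le\tfrac{49}2\,b\,\beta_i^2=\tfrac12\beta_{i-1}^2,$$
which is the invariant. ■

### 3.4. Number of Iterations

**Proof of Theorem 1** Use one pair of examples per variable, and put $\xi_c=x_c/s_c$. The hypothesis set contains the constant vector $(g,\dots,g)$. For each nonempty word $w$, it also contains the hypothesis $\mathbf u^w$ with edge
$$g-\nu+2\nu F_wV_w(\boldsymbol\xi).$$
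We first check the range. We have $F_w\le2m$ and $|V_w(\mathbf 0)|\le3m$. Using $n\le3mb$, we also have
$$|\partial_cV_w|/s_c\le2\sqrt b/\beta_m\le30\,mb^{3/2}(49b)^{m/2}.$$
By (4), every component of $\mathbf u^w$ is within $132\,\nu m^2b^2(49b)^{m/2}<\frac12$ of $g-\nu$. It therefore lies in $[-1,1]$.

The point $\boldsymbol\xi=P_v$ has $\mathbf x\in[0,\frac1{2n}]^n$. Let $\mathbf d_v$ be the corresponding distribution from Section 2, with parameters $\boldsymbol\theta$ and $\kappa$. It has positive components, and it is uniform for the empty word. By Lemma 2 it satisfies $\mathbf u^w\cdot\mathbf d_v\le g-\nu$ for all nonempty $w\le v$. By (3), Lemma 3 applies to $G_c=\kappa s_c\theta_c$. The gradient of the edge of $\mathbf u^w$ in $\mathbf x$ has components $2\nu F_w\,\partial_cV_w/s_c$, so the conclusion of that lemma is exactly condition (2). Hence $\mathbf d_v$ is the entropy projection of $\mathbf d^1$ onto the constraints of the words $w\le v$.

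At $\mathbf d_v$, Lemma 2 shows that $\mathbf u^{v^+}$ has edge at least $g+\nu$ and is the unique hypothesis of maximum edge. By induction, TotalBoost$^g_\nu$ receives the hypotheses of all nonempty words in order, without stopping. The first of these has edge exactly $g+\nu$. So TotalBoost$_{2\nu}$ also uses $\widehat\gamma=g-\nu$ throughout these iterations, and it follows the same path.

Finally, set $a_1=\dots=a_{2b}=3$ and $z=16b$ in every block. This point has $\mathbf x\in[0,\frac1{2n}]^n$, and every $C_\sigma$ and $E_\sigma$ is at most $-1$ there. Under the corresponding distribution every $\mathbf u^w$ has edge at most $g-3\nu$. So no convex combination of them has a larger margin. The same distribution shows that $\rho^*\le g$, and the constant hypothesis attains $g$. ■

**Corollary 4** *For every $\epsilon>0$ there is a constant $C$ with the following property. For all sufficiently small $\nu$, each of TotalBoost$_\nu$ and TotalBoost$^{\rho^*}_\nu$ needs at least $\nu^{-2+\epsilon}$ iterations on some dataset with at most $C\ln(1/\nu)$ examples.*

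**Proof** Fix $b$ so large that $\zeta=\ln b/\ln(49b)$ exceeds $1-\epsilon/2$. Take the largest $m$ satisfying (4). Then $N=O(\ln(1/\nu))$, and by maximality
$$b^{m+1}=(49b)^{\zeta(m+1)}>\big(300(m+1)^2b^2\nu\big)^{-2\zeta}.$$
Thus $b^m\ge\nu^{-2+\epsilon}$ for small $\nu$. For TotalBoost$_\nu$, apply the same argument with $\nu/2$. ■

Taking $b=2$ gives more than $2^{N/10}$ iterations for only $O(N)$ bits of precision. The weak learner itself runs in time polynomial in $N$, because once the length and last letter of $w$ are fixed, the other letters can be optimized separately. Also, every $\mathbf d_v$ has components at most $2/N$. Capping the weights at $2/N$ or above, as soft margin boosting does (Warmuth et al., 2007), therefore leaves these iterations unchanged.

## 4. Lower Bound for the Level Method

The maximum edge is a convex function of $\mathbf d$, and the weak learner returns its linearization. The level method applies total correction to an arbitrary convex function $f$ on a compact convex set $X$.

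**Algorithm 2** The level method with parameter $\lambda\in(0,1)$ (Lemaréchal et al., 1995)

1. Start from a given point $\mathbf x^1\in X$.
2. For $t=1,2,\dots$
   - (a) Obtain the value and a subgradient of $f$ at $\mathbf x^t$. Let $\widehat f_t$ be the maximum of the $t$ linearizations obtained so far.
   - (b) Set the level to $(1-\lambda)\min_X\widehat f_t+\lambda\min_{q\le t}f(\mathbf x^q)$.
   - (c) Let $\mathbf x^{t+1}$ be the Euclidean projection of $\mathbf x^t$ onto the part of $X$ where $\widehat f_t$ is at most the level.

For bounded Lipschitz constant and diameter, the method reaches precision $\nu$ within $O(1/\nu^2)$ iterations.

**Theorem 5** *For every $\lambda\in(0,1)$ there is a $c_\lambda>0$ such that the following holds for all sufficiently small $\nu$. Let $X$ be the product of the unit ball of $\mathbb R^n$ and $[0,1]$, for a suitable $n=O(\ln^3(1/\nu))$. There are a 1-Lipschitz piecewise linear convex function $f$ on $X$ and a starting point such that*
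$$f(\mathbf x^t)-\min_Xf>\nu\qquad\text{for all }t\le c_\lambda/\nu^2 .$$
*At each of these iterates exactly one linear piece of $f$ attains the maximum.*

The counter does not apply here, because projecting the last point resets nothing. We use a helix instead, along which every iteration looks the same. Exactly the two newest constraints will be tight, and all other required inequalities will hold with constant slack. This slack allows us to reduce the dimension.

### 4.1. The Gradients

Let $R^\circ$ be the even function on the integers with
$$R^\circ(0)=1,\qquad R^\circ(1)=-0.5,\qquad R^\circ(2)=0.3,\qquad R^\circ(\tau)=0\ \text{ for }\tau\ge3 .$$
Its sum over any interval has absolute value at most 1. We need vectors with roughly these correlations, and the errors must not accumulate over long intervals.

We obtain them by sampling frequencies, as for random Fourier features (Rahimi & Recht, 2007). Related facts are the existence of low dimensional quasi-helices (Kahane, 1981) and the polylogarithmic approximate rank of the greater-than matrix (see Alon et al., 2013).

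**Lemma 6** *Let $H\ge2$ be an integer and $\eta\in(0,1)$. There are unit vectors $\mathbf v_t$, $t\in\mathbb Z$, in dimension $O(\eta^{-2}\ln^3H)$ such that $\mathbf v_s\cdot\mathbf v_t=R(s-t)$ depends only on $s-t$, and*
$$\Big|\sum_{\tau\in I}\big(R(\tau)-R^\circ(\tau)\big)\Big|\le\eta\qquad\text{for every integer interval }I\subseteq[-H,H].$$

**Proof** The function
$$S(\omega)=1-\cos\omega+0.6\cos2\omega=0.4-\cos\omega+1.2\cos^2\omega$$
takes values in $(0,3)$, and $R^\circ(\tau)=\frac1\pi\int_0^\pi S(\omega)\cos(\tau\omega)\,d\omega$. For $0\le l\le H$ and $\omega\in(0,\pi]$, the Dirichlet kernel $D_l(\omega)=\sum_{|\tau|\le l}\cos(\tau\omega)$ satisfies
$$|D_l(\omega)|\le W(\omega):=\min\{2H+1,\ \pi/\omega\}.$$
Put $Z=\frac1\pi\int_0^\pi W=1+\ln(2H+1)$. Draw $\omega_1,\dots,\omega_k$ independently with density $W/(\pi Z)$, and let $\mu_j=ZS(\omega_j)/(kW(\omega_j))$. The vectors
$$\big(\sqrt{\mu_j}\cos t\omega_j,\ \sqrt{\mu_j}\sin t\omega_j\big)_{j\le k}\in\mathbb R^{2k}$$
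have inner products $\widetilde R(s-t)$, where $\widetilde R(\tau)=\sum_j\mu_j\cos(\tau\omega_j)$.

The symmetric sum $\sum_{|\tau|\le l}\widetilde R(\tau)=\sum_j\mu_jD_l(\omega_j)$ is an average of $k$ independent variables bounded by $3Z$ in absolute value. Its mean is $\sum_{|\tau|\le l}R^\circ(\tau)$. By Hoeffding's inequality and a union bound, for some $k=O(\eta^{-2}Z^2\ln H)$ there is an outcome in which all $H+1$ symmetric sums are within $\eta/4$ of their means.

The sum of an even function over an interval is half the sum or half the difference of two symmetric sums. So all interval sums, including $\widetilde R(0)$, have error at most $\eta/4$. After normalizing the vectors to unit length, the errors are at most $(\eta/2)/(1-\eta/4)\le\eta$. ■

### 4.2. The Trajectory

**Proof of Theorem 5** Fix an integer $T\ge1$ and apply Lemma 6 with $H=T+4$ and $\eta=0.001$. Put $\beta=-R(1)>0$. For all integers $t$, define points and affine functions by
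$$\mathbf p_1=\mathbf 0,\qquad\mathbf p_{t+1}=\mathbf p_t-\mathbf v_t-\beta\mathbf v_{t-1},\qquad\ell_t(\mathbf p)=\mathbf v_t\cdot(\mathbf p-\mathbf p_{t+1}).$$
The value $\psi(\tau)=\ell_t(\mathbf p_{t+\tau})$ does not depend on $t$. It satisfies
$$\psi(1)=0,\qquad\psi(\tau)-\psi(\tau+1)=R(\tau)+\beta R(\tau-1).$$
The choice of $\beta$ gives $\psi(2)=0$ exactly. Up to sign, each $\psi(\tau)$ is an interval sum of $R$ plus $\beta$ times another. So for $|\tau|\le T+1$ it is within $0.003$ of the value obtained from $R^\circ$ and $\beta=\frac12$:

| $\tau$ | $\le-2$ | $-1$ | $0$ | $1,\ 2$ | $3$ | $\ge4$ |
|---|---|---|---|---|---|---|
| value | $0.7$ | $0.4$ | $0.75$ | $0$ | $-0.05$ | $-0.2$ |

Put $h=\psi(0)$ and $B=\lambda h/(1-\lambda)$. We record three facts about $\ell_0,\dots,\ell_T$.

(i) Let $1\le t\le T$. By the table, $\ell_t$ is the unique largest of these functions at $\mathbf p_t$, with value $h$. The point $\mathbf p_{t+1}$ satisfies $\ell_0,\dots,\ell_t\le0$, with equality for $\ell_{t-1}$ and $\ell_t$. Moreover, $\mathbf p_t-\mathbf p_{t+1}$ is a positive combination of their two gradients. Hence $\mathbf p_{t+1}$ is the projection of $\mathbf p_t$ onto $\{\ell_0,\dots,\ell_t\le0\}$.

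(ii) Let $\mathbf p^\circ=h\mathbf v_0$. Then $\ell_0(\mathbf p^\circ)=h$, and the projection of $\mathbf p^\circ$ onto $\{\ell_0\le0\}$ is $\mathbf p_1$. For $t\ge1$ we have $\ell_t(\mathbf p^\circ)=\psi(1-t)+hR(t)$. This is within $0.01$ of $0.375$ for $t=1$, of $0.625$ for $t=2$, and of $0.7$ for $t\ge3$. In each case it is less than $h$.

(iii) Let $\mathbf p^*=\mathbf p_{T+1}-2B\sum_{s=-2}^{T+2}\mathbf v_s$. For $0\le t\le T$, the inner product of $\mathbf v_t$ with this sum is at least $0.6-\eta$. Hence $\ell_t(\mathbf p^*)\le-B$.

By Lemma 6, a sum of $l\le T+5$ consecutive vectors $\mathbf v_s$ has squared norm at most $(1+\eta)l$. So $\mathbf p^\circ$, $\mathbf p^*$ and $\mathbf p_1,\dots,\mathbf p_{T+1}$ lie in the ball of radius $A=C_\lambda\sqrt T$ around the origin, where $C_\lambda$ depends only on $\lambda$. We take $C_\lambda\ge2h+B$. On the product of this ball and $[0,1]$ define
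$$f(\mathbf p,z)=\max\big\{-B+(2h+B)z,\ \ \ell_0(\mathbf p),\dots,\ell_T(\mathbf p)\big\}.$$
By (iii), the minimum of $f$ is $-B$. The same holds for the maximum of any subset of the pieces that includes the first one. All level sets are products, so projections act separately on $\mathbf p$ and $z$.

Start at $(\mathbf p^\circ,1)$. The oracle returns the first piece, with value $2h$. The level is $-(1-\lambda)B+2\lambda h=\lambda h$, and the next point is $(\mathbf p^\circ,\lambda)$. There the first piece equals $\lambda h<h$, so by (ii) the oracle returns $\ell_0$, with value $h$. The level becomes $-(1-\lambda)B+\lambda h=0$, and the next point is $(\mathbf p_1,z^*)$ with $z^*=B/(2h+B)$.

By (i) and induction, the level stays at 0 and the method visits $(\mathbf p_t,z^*)$ for $t=1,\dots,T$. The function value is $h$ at all of these points.

Finally, replace $f$ by $f(A\mathbf p,z)/A$ on $X$. This function is 1-Lipschitz. Since projections act separately on the two factors, the trajectory is simply rescaled. The first $T$ iterates have error at least $h/A>0.7/(C_\lambda\sqrt T)$. Taking $T=\lfloor(0.7/(C_\lambda\nu))^2\rfloor$ completes the proof. ■

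In terms of the dimension, this is $\exp(\Omega(n^{1/3}))$ iterations for $O(n^{1/3})$ bits of precision. Knowing the optimal value does not help. The function $\max\{0,\ell_0,\dots,\ell_T\}$ has minimum 0, and with the level fixed at 0 the iterates are again $\mathbf p^\circ,\mathbf p_1,\dots,\mathbf p_T$.

## 5. Iteration Bound for Small Rank

We now show that the sample size in Corollary 4 is nearly optimal for TotalBoost$^g_\nu$. Let $r\le N$ be the dimension of the space spanned by the hypotheses and the all-one vector. Assume $N\ge2$ and $\nu\le\frac12$, and put $L=\ln(N/\nu)>1$.

**Theorem 7** *For every $g\le\rho^*$, TotalBoost$^g_\nu$ stops after at most $(CrL)^{4r}$ iterations, where $C$ is an absolute constant.*

The idea is that every run resembles a counter with at most $r$ digits. At most $r$ dual coefficients are needed at any time. We locate an iteration by successively narrowing down when the corresponding hypotheses were received. The number of choices at each step is limited by the following determinant estimate, which is of a standard kind.

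**Lemma 8** *Let $K=\lceil30rL\rceil$ and $\phi\ge\nu/2$. Suppose a $K\times K$ matrix has entries in $[-2,2]$, diagonal entries at least $\phi$, and entries above the diagonal of absolute value at most $\phi/K$. Then its rank exceeds $r$.*

**Proof** Suppose the matrix $M$ has rank at most $r$. Its strictly upper triangular part $U$ has Frobenius norm at most $\phi/\sqrt2$. So at most $r$ singular values of $M-U$ exceed $\phi/\sqrt2$, and none exceeds $2K$. Since $M-U$ is triangular,
$$\phi^K\le\det(M-U)\le(2K)^r(\phi/\sqrt2)^{K-r}.$$
This gives $2^{K/2}\le(6K/\nu)^r$. But $2^{K/2}\ge e^{10rL}$, whereas $6K/\nu\le186LN/\nu\le e^{8L}$. ■

Consider a run with $T\ge2$ iterations, so that $|g-\nu|\le1$. Define
$$\ell_q(\mathbf d)=\mathbf u^q\cdot\mathbf d-(g-\nu),\qquad f_t=\ell_t(\mathbf d^t)\in[\nu,2],\qquad\Phi_t=\Delta(\mathbf d^t,\mathbf d^1)\in[0,\ln N].$$
The matrix $(\ell_q(\mathbf d^s))_{q,s}$ has rank at most $r$ and entries in $[-2,2]$. Total correction gives $\ell_q(\mathbf d^s)\le0$ for $q<s$. The assumption on the weak learner gives $\ell_q(\mathbf d^s)\le f_s$ for all $q$.

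For each $t\le T$, fix coefficients $\alpha^t_q$, $q<t$, that represent $\mathbf d^t$ as in (1). By Carathéodory's theorem for cones, we may assume that at most $r$ of them are nonzero. Substituting (1) into the definition of $\Delta$ gives, for all $s$ and $t$,
$$\Phi_s-\Phi_t=\Delta(\mathbf d^s,\mathbf d^t)-\sum_{q<t}\alpha^t_q\,\ell_q(\mathbf d^s).\tag{5}$$
As in Warmuth et al. (2006), the case $s=t+1$ and Pinsker's inequality give $\Phi_{t+1}-\Phi_t\ge\nu^2/2$.

We also use (5) in two other ways. For $s<t$, let $\alpha(s,t)=\max_{s\le q<t}\alpha^t_q$. Then
$$\Phi_t-\Phi_s\le r f_s\,\alpha(s,t)\qquad\text{for }s<t,\tag{6}$$
$$\alpha^t_q\,|\ell_q(\mathbf d^s)|\le\Phi_s-\Phi_t\qquad\text{for }q<t\le s.\tag{7}$$
By (6), progress forces a large coefficient on some recent hypothesis. By (7), a constraint with a large coefficient stays almost tight for a while.

**Lemma 9** *For every $s\le T$ there is a set $J(s)$ of $O(r^3L^4)$ times with the following property. For every $t$ with $s<t\le T$ there are $\tau\in J(s)$ and $q$ such that $s\le q<\tau\le t$ and $\alpha^t_q>0$.*

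**Proof** Divide the times from $s$ on into phases. A phase that starts at time $a$ lasts until the first time $a'$ with $f_{a'}<f_a/2$, which starts the next phase. For the last phase put $a'=T$. There are $O(L)$ phases.

Fix a phase start $a$ and a power of two $\delta\in[\nu^2/2,\ 2\ln N)$. There are $O(L^2)$ such pairs. Put $\mu=\delta/(2rf_a)$ and $\tau_0=a$. Let $\tau_i$ be the first time $\tau>\tau_{i-1}$ with $\alpha(\tau_{i-1},\tau)\ge\mu$, if there is one. We place in $J(s)$ all $\tau_i$, $i\ge1$, that satisfy $\tau_i\le a'$ and $\Phi_{\tau_i}\le\Phi_a+\delta$.

We first count these times. For each, choose $q_i\in[\tau_{i-1},\tau_i)$ with $\alpha^{\tau_i}_{q_i}\ge\mu$. Since $a\le q_i<a'$, we have $\ell_{q_i}(\mathbf d^{q_i})\ge f_a/2$. For $i<j$ we have $q_i<\tau_i\le q_j$, so (7) yields
$$|\ell_{q_i}(\mathbf d^{q_j})|\le(\Phi_{q_j}-\Phi_{q_i})/\mu .$$
Cut $[\Phi_a,\Phi_a+\delta]$ into $4rK$ intervals of length $\mu f_a/(2K)$. If one interval contained $K$ of the values $\Phi_{q_i}$, the corresponding submatrix would contradict Lemma 8 with $\phi=f_a/2$. So each pair $(a,\delta)$ contributes at most $4rK^2$ times, and $|J(s)|=O(r^3L^4)$.

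Now let $t>s$. Take the last phase start $a<t$, so that $t\le a'$. Take the power of two $\delta$ with $\delta/2<\Phi_t-\Phi_a\le\delta$. By (6) we have $\alpha(a,t)\ge\mu$, and thus $\tau_1\le t$. Let $\tau$ be the last $\tau_i$ that is at most $t$. It belongs to $J(s)$.

Choose $q\in[a,t)$ with $\alpha^t_q\ge\mu$. If $q\ge\tau$, then $\alpha(\tau,t)\ge\mu$, and there would be a further $\tau_i\le t$. Hence $q<\tau$. ■

**Proof of Theorem 7** Let $Q_k(s)$ be the set of times $t\in[s,T]$ for which at most $k$ of the coefficients $\alpha^t_q$ with $q\ge s$ are nonzero. Lemma 9 shows that $Q_0(s)=\{s\}$ and
$$Q_k(s)\subseteq\{s\}\cup\bigcup_{\tau\in J(s)}Q_{k-1}(\tau).$$
By induction, $|Q_k(s)|\le(1+\max_{s'}|J(s')|)^k$. Since $Q_r(1)=\{1,\dots,T\}$, the bound follows. ■

In particular, if $N=o\big(\ln(1/\nu)/\ln\ln(1/\nu)\big)$, then the algorithm needs only $\nu^{-o(1)}$ iterations.

If $\rho^*$ is unknown, we can guess $g$ and abort as soon as an edge below $g$ is returned, which proves that $\rho^*<g$. The proof above also bounds the length of an aborted run. A completed run has margin at least $g-\nu$. Bisection on $g$ therefore reaches margin $\rho^*-2\nu$ after $O(\ln(1/\nu))$ runs.

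No bound of this kind holds for the corrective algorithm, because of the familiar zigzag in a narrow valley.

**Proposition 10** *Let $\nu\le1/64$ and $g\in[0,\frac12]$. There are three hypotheses on four examples, with $\rho^*=g$, on which AdaBoost$^g_\nu$ needs at least $1/(4096\nu^2)$ iterations.*

**Proof** Use two pairs of examples and the hypotheses with edges $g$ and $g+\nu\pm x_1/4-4\nu x_2$. At $\mathbf x=(0,1)$ the last two have edge $g-3\nu$. So $\rho^*=g$, and the algorithm cannot stop before it receives the constant hypothesis.

Its distributions have the form (2), starting from $\boldsymbol\theta=\mathbf 0$. Suppose that $|\theta_1|\le32\nu$ and $0\le\theta_2\le\frac14$. Then $x_2<\frac14$, so a nonconstant hypothesis is returned. By symmetry, assume it is the one with the plus sign.

A step with coefficient $\alpha$ lowers $\theta_1$ by $\alpha/4$ and raises $\theta_2$ by $4\nu\alpha$, and the edge decreases in $\alpha$. For some $\alpha\le256\nu$ we would reach $\theta_1=-32\nu$ with $\theta_2\le1$. There $x_1\le-8\nu$, and the edge is at most $g-\nu$. The actual step is therefore no longer than this. It preserves $|\theta_1|\le32\nu$ and raises $\theta_2$ by at most $1024\nu^2$. So $\theta_2$ cannot exceed $\frac14$ in fewer than $1/(4096\nu^2)$ steps. ■

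## 6. Conclusion

With an exact weak learner and a known optimal margin, the worst-case benefit of total correction depends on how the sample size compares with the number of bits of precision. Below order $\ln(1/\nu)/\ln\ln(1/\nu)$ examples, TotalBoost needs $\nu^{-o(1)}$ iterations, while its corrective version can need $\Omega(1/\nu^2)$. With a large constant times $\ln(1/\nu)$ examples, the exponent of TotalBoost is already arbitrarily close to 2. The level method attains its dimension-free bound in polylogarithmic dimension. A proof that either algorithm is polynomial in practice must therefore use some property of the data beyond its dimension.

Three questions remain. Our hard hypotheses are real valued, and we do not know whether Corollary 4 holds for $\pm1$ valued hypotheses. There is a gap of a factor $\ln\ln(1/\nu)$ between the two sample sizes above. Finally, we have not determined the smallest dimension in which the level method needs $\Omega(1/\nu^2)$ iterations.
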